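\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper,margin=2.3truecm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\s}{\mathbb{S}}
\renewcommand{\O}{\Omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{teor}{Theorem}[section]
\newtheorem{propo}[teor]{Proposition}
\newtheorem{defi}[teor]{Definition}
\newtheorem{lema}[teor]{Lemma}
\newtheorem{cor}[teor]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[teor]{Example}

\title[Determination of a domain by anisotropic frequency and torsion]{On the determination of a domain by its anisotropic fundamental frequency and torsional rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\lambda_H(\O)$ and $T_H(\O)$ be the first eigenvalue and the torsional rigidity of a domain $\O\subset\R^d$ for the energy $\int_\O H^2(\nabla u)\,dx$. We ask whether the function
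\[H\mapsto F_{q,\O}(H)=\lambda_H(\O)\,T_H^q(\O)\]
determines $\O$. We prove that it does for all bounded connected domains with smooth boundary, in every dimension $d\ge2$, and that the norms close to the Euclidean one are enough. The domain is determined up to translations and the reflection $x\mapsto-x$, except that for $q=2/(d+2)$ dilations must be added. The eigenvalue alone, or the torsion alone, also determines $\O$. No convexity, symmetry, analyticity or genericity is assumed.
\end{abstract}

\maketitle

\textbf{Keywords:} Inverse problems, anisotropic eigenvalues, anisotropic torsional rigidity, boundary layers, thin domains.

\textbf{2020 Mathematics Subject Classification:} 35R30, 35P30, 35J62, 58J53.

\section{Introduction}

In this paper we ask how much of a bounded domain $\O\subset\R^d$, $d\ge2$, is recorded by its anisotropic energies. Every nonzero seminorm $H$ on $\R^d$ gives two numbers, the {\it first eigenvalue} and the {\it torsional rigidity}:
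\[
\lambda_H(\O)=\inf_{u\in H^1_0(\O)\setminus\{0\}}\frac{\int_\O H^2(\nabla u)\,dx}{\int_\O u^2\,dx},\qquad
T_H(\O)=\sup_{u\in H^1_0(\O)\setminus\{0\}}\frac{\big(\int_\O u\,dx\big)^2}{\int_\O H^2(\nabla u)\,dx}.
\]

Several recent works keep $\O$ fixed and treat $H$ as the variable. Horta and Montenegro \cite{HM}, and Haddad, Horta and Montenegro \cite{HHM}, found the extreme values of $\lambda_H(\O)$ among normalized anisotropies. Faifman and Polterovich \cite{FP} proved that, for convex $\O$, the eigenvalue is geodesically log-convex on the quadratic norms. Buttazzo and Horta \cite{BH} studied the minimizers and maximizers of
\[F_{q,\O}(H)=\lambda_H(\O)\,T_H^q(\O).\]
All these results deduce properties of a function of $H$ from properties of the domain. Our question goes in the other direction:
\begin{center}
{\it does the function $F_{q,\O}$ determine $\O$?}
\end{center}
A seminorm is even and does not depend on the position, so translations and the reflection $x\mapsto-x$ cannot be detected. The question resembles that of Kac \cite{K}, where one knows all the frequencies of a drum made of one material. For $q=0$, we know only the lowest frequency, but for many homogeneous materials.

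We have not found this problem in the literature, although two partial answers follow from known results. First, for $H(\xi)=|\xi\cdot v|$ the eigenvalue gives the length of the longest chord of $\O$ parallel to $v$ (see \cite{HM,BH}). If $\O$ is convex, this determines the difference body $\O-\O$, but it does not distinguish a disc from other domains of the same constant width. Second, let $\O$ and $\O'$ be convex and symmetric about the origin, with $|\O'|\le|\O|$. If they have the same eigenvalue when $H$ is the support function of $\O$, then they coincide, by the equality case of the anisotropic Faber--Krahn inequality \cite{BFK}. This argument requires $\O$ to be the unit ball of a norm.

We answer the question for all smooth bounded connected domains. If $F_{q,\O}=F_{q,\O'}$ in a neighbourhood of the Euclidean norm, we show that
\[\O'=\pm\O+x_0\quad\text{if }q\ne\frac2{d+2},\qquad\qquad \O'=c\,\O+x_0\quad\text{if }q=\frac2{d+2},\]
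for some $x_0\in\R^d$ and $c\ne0$. The exceptional exponent is the one for which the product is invariant under dilations. The precise statements, which also cover the torsion alone, are Theorem \ref{main} and Corollary \ref{maincor}.

The main difficulty is that a change of $H$ cannot be localized in space. In Section \ref{s_third} we perturb $H^2$ by three rapidly oscillating functions of the direction, whose frequencies add up to zero. Asymptotically, the third variation is a rational function of the ratio of two frequencies. The interior of $\O$ contributes only poles at fixed positions. The boundary layers contribute further poles, whose positions give pointwise information on the eigenfunction and the torsion function at $\partial\O$. In Section \ref{s_thin} we continue this information analytically to nearly degenerate quadratic norms, and deduce that the two boundaries have homothetic pieces. Section \ref{s_main} concludes by unique continuation.

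Several of the tools have antecedents. Higher order linearization was introduced in inverse problems in \cite{KLU}, and for elliptic equations in \cite{FO,LLLS}. The recovery of boundary information from oscillating data goes back to \cite{KV}. In those works the inputs and the measurements are functions of the position. Lemma \ref{sard} is a variant of the Sard theorem for generalized critical values of \cite{KOS}. The rescaling in Section \ref{s_thin} is familiar from thin domains (see for instance \cite{BF}). Lemma \ref{cap} uses an idea from \cite{BL}, namely testing with complex exponentials on a strongly curved cap.

Some questions that our method leaves open are collected in Section \ref{s_open}.

\section{Preliminary results}

We begin with the notation and with two lemmas on solutions of linear equations.

A {\it smooth domain} is a nonempty bounded connected open subset of $\R^d$, $d\ge2$, which near each boundary point is the epigraph of a $C^\infty$ function. We denote by $\nu:\partial\O\to\s^{d-1}$ the {\it inner} unit normal. Its differential $d\nu_x$ is a symmetric endomorphism of $\nu(x)^\perp$. The set $\mathcal H^\infty$ of norms that are smooth outside the origin carries the topology of $C^\infty(\s^{d-1})$, and $\mathcal E$ is the Euclidean norm. The dot product is extended bilinearly to $\mathbb C^d$.

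For every invertible matrix $M$, a change of variables gives (see \cite[Section 2]{BH})
\begin{equation}\label{change}
\lambda_{H\circ M}(M^T\O)=\lambda_H(\O),\qquad T_{H\circ M}(M^T\O)=|\det M|\,T_H(\O).
\end{equation}
To treat all cases together, we fix $(\alpha,\beta)\in\R^2\setminus\{(0,0)\}$ and set
\[J_\O(H)=\alpha\log\lambda_H(\O)+\beta\log T_H(\O).\]
For $c\neq0$ we have
\begin{equation}\label{scaling}
J_{c\O+x_0}=J_\O+\big((d+2)\beta-2\alpha\big)\log|c|.
\end{equation}

The letter $A$ always denotes a symmetric positive definite matrix, and $|\xi|_A=\sqrt{A\xi\cdot\xi}$. Let $\lambda_A$ be the eigenvalue for this norm. The positive $L^2$-normalized eigenfunction $u_A$ and the torsion function $w_A$ solve
\[-\dive(A\nabla u_A)=\lambda_Au_A,\qquad-\dive(A\nabla w_A)=1\quad\text{in }\O,\qquad u_A=w_A=0\quad\text{on }\partial\O.\]
The letter $z$ stands for either $u$ or $w$, and we omit the index when $A=I$. The function $z_A$ is smooth in $\overline\O$, and is positive and real analytic in $\O$. By the Hopf lemma, $\nabla z_A=|\nabla z_A|\,\nu\ne0$ on $\partial\O$. Since $\lambda_A$ is simple, the analytic implicit function theorem in H\"older spaces shows that $\lambda_A$ and $z_A\in C^2(\overline\O)$ depend real analytically on $A$. Objects attached to a second domain $\O'$ or $\tilde\O$ carry a prime or a tilde.

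\begin{lema}\label{cauchy}
Let $\O,\tilde\O$ be smooth domains that coincide near a point $x_0\in\partial\O$. Let $f\in C^\infty(\overline\O)$ and $\tilde f\in C^\infty(\overline{\tilde\O})$ be positive in the respective domains and zero on their boundaries. Assume that they solve the same equation, either $-\dive(A\nabla f)=1$ or $-\dive(A\nabla f)=\lambda f$. If $\nabla f=\nabla\tilde f$ on $\partial\O$ near $x_0$, then $\O=\tilde\O$.
\end{lema}

\begin{proof}
By Holmgren's theorem and analyticity, $f=\tilde f$ on a component $D$ of $\O\cap\tilde\O$. A point of $\partial D\cap\O$ would belong to $\partial\tilde\O$, and there we would have $0<f=\tilde f=0$. Since $\O$ is connected, $D=\O$. In the same way $D=\tilde\O$.
\end{proof}

In a nonconvex domain, the critical points of $z$ may be degenerate and need not be isolated. The next lemma contains all that we need about them. Its proof uses the uniformization theorem \cite[Theorem 0.1]{BM}, in the following form: a compact semianalytic subset of $\R^n$ is the image of a compact real analytic manifold under a real analytic map.

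\begin{lema}\label{sard}
Let $z\in\{u,w\}$ and $\rho=|\nabla z|$.
\begin{enumerate}
\item[(i)] We have $|\{\rho<\delta\}|\le C\delta$ for all $\delta>0$.
\item[(ii)] There is a closed null set $\Sigma\subset\s^{d-1}$ with the following property. Every $\theta\notin\Sigma$ has a neighbourhood $V$ such that, for some $c>0$,
\[|D^2z(x)\eta|\ge c\,\rho(x)|\eta|\]
whenever $x\in\overline\O$, $\rho(x)>0$, $\nabla z(x)/\rho(x)\in V\cup(-V)$ and $\eta\perp\nabla z(x)$.
\end{enumerate}
\end{lema}

\begin{proof}
The critical set is a compact subset of $\O$ on which $\Delta z\ne0$. Near each of its points, some derivative $\partial_iz$ can therefore be used as a coordinate. This proves (i).

Let $K\subset\O$ be a finite union of closed balls whose interior contains the critical set. Where $\rho>0$, the map $n=\nabla z/\rho$ satisfies $(dn)^T\eta=D^2z\,\eta/\rho$ for $\eta\perp n$. Let $\Sigma_1$ be the set of values of $n$ at its critical points in $\overline\O\setminus\operatorname{int}K$. This set is compact, and it is null by Sard's theorem.

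Now consider the compact semianalytic set of points $(x,\theta,r,\eta,\sigma)\in K\times\s^{d-1}\times\R\times\s^{d-1}\times\R^d$ with
\[\nabla z(x)=r\theta,\qquad\eta\cdot\theta=0,\qquad D^2z(x)\eta=r\sigma,\qquad|\sigma|\le1.\]
Write it as the image of a compact analytic manifold, and let $\mathcal N$ be the union of the components on which $r$ does not vanish identically. Differentiating the first equation and multiplying by $\eta$, we get $r\,\sigma\cdot dx=r\,\eta\cdot d\theta$. Since $r\neq0$ on a dense subset of $\mathcal N$,
\[\eta\cdot d\theta=\sigma\cdot dx\qquad\text{on }\mathcal N.\]
Thus every point of $\mathcal N$ where $\sigma=0$ is critical for $\theta:\mathcal N\to\s^{d-1}$. Let $\Sigma_2$ be the compact null set of critical values of this map, and let $\Sigma$ be the union of $\pm\Sigma_1$ and $\pm\Sigma_2$.

Suppose that the property in (ii) fails at $\theta_0$. Then there are points $x_j$ and unit vectors $\eta_j\perp n(x_j)$ such that $n(x_j)$ tends to $\theta_0$ or $-\theta_0$, and $D^2z(x_j)\eta_j/\rho(x_j)\to0$. If infinitely many $x_j$ lie outside $K$, the limit of $n(x_j)$ is in $\Sigma_1$. Otherwise these data lift to a sequence in $\mathcal N$ which accumulates at a point with $\sigma=0$, and the limit is in $\Sigma_2$. In both cases $\theta_0\in\Sigma$.
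\end{proof}

\section{The third variation at high frequency}\label{s_third}

In this section we extract pointwise boundary information from $J_\O$. Let $\mathcal G$ be the space of real, even, $2$-homogeneous functions on $\R^d$ that are smooth outside the origin. For $G\in\mathcal G$, the gradient $DG$ is Lipschitz, and
\[H_s(p)=\sqrt{|p|^2+2sG(p)}\]
belongs to $\mathcal H^\infty$ when $|s|$ is small.

Put $\iota=1$ if $z=u$ and $\iota=0$ if $z=w$. The bilinear form
\[Q(f,g)=\int_\O(\nabla f\cdot\nabla g-\iota\lambda fg)\,dx\quad\text{is coercive on}\quad\mathcal V=\Big\{f\in H^1_0(\O):\iota\int_\O fu\,dx=0\Big\}.\]
For a vector field $X\in L^2$, set $P_zX=\nabla U$, where $U\in\mathcal V$ satisfies $Q(U,f)=\int_\O X\cdot\nabla f\,dx$ for all $f\in\mathcal V$. The operator $P_z$ is bounded and symmetric. We define
\[
m_z(G)=\int_\O G(\nabla z)\,dx,\qquad
C_z(G_1,G_2,G_3)=\sum_{\rm cyclic}\int_\O D^2G_3(\nabla z)\,P_zX_1\cdot P_zX_2\,dx,
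\]
where $X_j=DG_j(\nabla z)$. These objects are extended to complex arguments by linearity in each variable.

\begin{lema}\label{taylor}
Let $G\in\mathcal G$ and let $U_z\in\mathcal V$ satisfy $\nabla U_z=P_z\big(DG(\nabla z)\big)$. Then
\[\begin{split}
\lambda_{H_s}&=\lambda+2s\,m_u(G)-s^2Q(U_u,U_u)+\tfrac13s^3C_u(G,G,G)-2s^3m_u(G)\int_\O U_u^2\,dx+o(s^3),\\
T_{H_s}&=T-2s\,m_w(G)+s^2Q(U_w,U_w)-\tfrac13s^3C_w(G,G,G)+o(s^3).
\end{split}\]
\end{lema}

\begin{proof}
For $f\in\mathcal V$ let
\[E_s(f)=Q(f,f)+2s\int_\O\big(G(\nabla z+\nabla f)-G(\nabla z)\big)dx-2\iota s\,m_z(G)\int_\O f^2\,dx.\]
We use the competitors $z+f$ in the Rayleigh quotient and in the formula $-T_H=\min_g\int_\O(H^2(\nabla g)-2g)\,dx$. This gives, respectively,
\[\lambda_{H_s}=\lambda+2s\,m_u(G)+\inf_{f\in\mathcal V}\frac{E_s(f)}{1+\|f\|_2^2},\qquad-T_{H_s}=-T+2s\,m_w(G)+\min_{\mathcal V}E_s.\]
If $E_s(f)\le0$, then $\|f\|_{H^1}=O(s)$ and $E_s(f)=O(s^2)$. Hence the denominator changes the first infimum only by $O(s^4)$.

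For small $s$, the functional $E_s$ is uniformly convex, and its differential at $-sU_z$ has norm $O(s^2)$. Therefore $\min E_s=E_s(-sU_z)+O(s^4)$. Since $\nabla z\ne0$ almost everywhere, dominated convergence gives
\[E_s(-sU_z)=-s^2Q(U_z,U_z)+s^3\int_\O\big(D^2G(\nabla z)\nabla U_z\cdot\nabla U_z-2\iota\,m_z(G)U_z^2\big)dx+o(s^3),\]
and both formulas follow.
\end{proof}

We now choose the perturbations. Fix $\theta\notin\Sigma$ such that $\pm\theta$ are regular values of $\nu$, a vector $e\in\theta^\perp\setminus\{0\}$, and a small open neighbourhood $V$ of $\theta$. Let $a\in\mathcal G$ be nonnegative, with $a|_{\s^{d-1}}$ compactly supported in $V\cup(-V)$. For real $\kappa\ne0$ put
\[\phi(p)=\frac{p\cdot e}{p\cdot\theta},\qquad G^\kappa(p)=\frac{1}{i\kappa}\,a(p)\,e^{i\kappa\phi(p)}.\]
On the set $\mathcal O=\{x\in\overline\O:\rho>0,\ \nabla z/\rho\in V\cup(-V)\}$ we define
\[\Phi=\phi(\nabla z),\qquad\eta=D\phi(\nabla z),\qquad\xi=\nabla\Phi=D^2z\,\eta.\]
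By homogeneity, $\eta\perp\nabla z$ and $|\eta|$ is comparable to $1/\rho$. Lemma \ref{sard} and the chain rule give
\begin{equation}\label{xi}
|\xi|\ge c,\qquad|D^j\xi|\le C_j\,\rho^{-1-j}\quad(j\ge0).
\end{equation}
On $\mathcal O\cap\partial\O$ we have $\Phi=\phi\circ\nu$. Since $\pm\theta$ are regular values, the tangential part $\xi'$ of $\xi$ satisfies $|\xi'|\ge c$ there. We set
\[\tau=\frac{\xi\cdot\nu}{|\xi'|},\qquad y=\operatorname{dist}(\cdot,\partial\O).\]

Let $k\ge1$ be a large parameter. We denote by $S^m$ the class of smooth scalar or vector functions $f$ on $\overline\O$, depending on $k$, which satisfy
\[\operatorname{supp}f\subset\{\nabla z\in\operatorname{supp}a,\ \rho\ge k^{-2/5}\},\qquad|D^jf|\le C_j\,\rho^{m-2j}\quad(j\ge0),\]
with constants independent of $k$. By \eqref{xi}, multiplication by $|\xi|^{-2}$, $\xi/|\xi|^2$ or $\xi\otimes\xi/|\xi|^2$ preserves $S^m$. Indeed, as functions of $\xi$ these have bounded derivatives of all orders on $\{|\xi|\ge c\}$. Differentiation and multiplication by $\dive\xi$ map $S^m$ into $S^{m-2}$. Finally, $k^{-1}S^{m-2}\subset S^m$.

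\begin{lema}\label{wkb}
Let $Y\in S^1$, let $t\ne0$ be fixed and let $\kappa=kt$. Then
\[P_z(Ye^{i\kappa\Phi})=Ze^{i\kappa\Phi}-B+O_{L^2}(k^{-3/2}),\]
where $Z$ and $B$ have the following properties.
\begin{enumerate}
\item[(i)] $Z=\sum_{n=0}^{15}(i\kappa)^{-n}Z_n\in S^1$. The fields $Z_n\in S^{1-2n}$ are obtained from $Y$ by linear differential operators independent of $\kappa$, and $Z_0=(Y\cdot\xi)\,\xi/|\xi|^2$.
\item[(ii)] $|B|\le Ce^{-cky}$. For fixed $x\in\mathcal O\cap\partial\O$ and $\sigma>0$,
\[\big(e^{-i\kappa\Phi}\,\eta\cdot B\big)\Big(x+\frac\sigma k\nu(x)\Big)=\Big((\eta\cdot Z_0)\,e^{-\sigma|\xi'|(|t|+it\tau)}\Big)(x)+o(1).\]
\end{enumerate}
\end{lema}

\begin{proof}
Let $\mathcal T=2\xi\cdot\nabla+\dive\xi$, and define $b_0,\dots,b_{14}$ by
\[|\xi|^2b_0=\xi\cdot Y,\qquad|\xi|^2b_1=\dive Y-\mathcal Tb_0,\qquad|\xi|^2b_n=-\mathcal Tb_{n-1}-\Delta b_{n-2}\quad(n\ge2).\]
By induction, $b_n$ and $b_n\xi$ belong to $S^{1-2n}$. The function $U^{\rm in}=e^{i\kappa\Phi}\sum_{n=0}^{14}(i\kappa)^{-n-1}b_n$ has gradient $Ze^{i\kappa\Phi}$, with $Z_n=b_n\xi+\nabla b_{n-1}$ and $b_{-1}=b_{15}=0$. Thus (i) holds. Moreover,
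\[\Delta U^{\rm in}-\dive(Ye^{i\kappa\Phi})=e^{i\kappa\Phi}\big((i\kappa)^{-14}(\mathcal Tb_{14}+\Delta b_{13})+(i\kappa)^{-15}\Delta b_{14}\big).\]
The right-hand side is $O(k^{-14}\rho^{-30})=O(k^{-2})$ on its support.

We next correct the boundary values. The trace of $U^{\rm in}$ is $(i\kappa)^{-1}fe^{i\kappa\Phi}$, where $f=b_0+O(1/k)$ is bounded in $C^\infty(\partial\O)$ and supported in a fixed compact subset of $\mathcal O\cap\partial\O$. In boundary normal coordinates we choose polynomials $\Psi,f_0,f_1$ in $y$ such that
\[\Psi=t\Phi,\qquad\partial_\nu\Psi=i|t||\xi'|,\qquad f_0=f,\qquad f_1=0\qquad\text{for }y=0,\]
and, with $\mathcal T'=2\nabla\Psi\cdot\nabla+\Delta\Psi$,
\[\nabla\Psi\cdot\nabla\Psi=O(y^3),\qquad\mathcal T'f_0=O(y^3),\qquad\mathcal T'f_1+\Delta f_0=O(y^3).\]
Since $\partial_\nu\Psi\ne0$, the coefficients can be found recursively. Those of $f_0,f_1$ are bounded in $C^\infty$ and supported in $\operatorname{supp}f$. Let $U^{\rm bd}$ be the product of
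\[(i\kappa)^{-1}e^{ik\Psi}\big(f_0+(ik)^{-1}f_1\big)\]
and a fixed cutoff in $y$, equal to $1$ near $y=0$ and supported where $\operatorname{Im}\Psi\ge cy$. Then
\[|\Delta U^{\rm bd}|\le Ck^{-1}(k^2y^3+k^{-1})e^{-cky}=O(k^{-2}).\]
The field $B=\nabla U^{\rm bd}$ satisfies (ii). Indeed, $\eta$ is tangent to $\partial\O$, so that $\eta\cdot\nabla\Psi=t\,\eta\cdot\xi$ there, while $ik(\Psi-t\Phi)\to-\sigma|\xi'|(|t|+it\tau)$ at the point $x+\sigma\nu/k$.

Let $U^0\in H^1_0(\O)$ solve $\Delta U^0=\dive X$, where $X=Ye^{i\kappa\Phi}$. The energy estimate gives
\[U^0=U^{\rm in}-U^{\rm bd}+O_{H^1}(k^{-2}).\]
This proves the lemma for $z=w$.

For $z=u$, expand $U^0=\sum c_j\varphi_j$ in Dirichlet eigenfunctions, with eigenvalues $\lambda=\lambda_1<\lambda_2\le\cdots$. Then $P_uX$ is the gradient of $\sum_{j\ge2}\lambda_j(\lambda_j-\lambda)^{-1}c_j\varphi_j$. Hence
\[\|P_uX-\nabla U^0\|_{2}\le C\|U^0\|_{H^{-1}}.\]
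We have $\|U^{\rm bd}\|_2=O(k^{-3/2})$. Also, $U^{\rm in}=be^{i\kappa\Phi}$ with $kb\in S^1$, and
\[i\kappa\,U^{\rm in}=\dive\big(U^{\rm in}\xi/|\xi|^2\big)-e^{i\kappa\Phi}\dive\big(b\,\xi/|\xi|^2\big).\]
This gives $\|U^{\rm in}\|_{H^{-1}}=O(k^{-8/5})$, and the proof is complete.
\end{proof}

Let $\mathcal R$ be the finite-dimensional space of functions of $t>0$ spanned over $\mathbb C$ by $t^m(1+t)^n$, for integers $|m|,|n|\le16$. Set
\[\mathcal K(t,\tau)=\frac1{1+2t-i\tau}+\frac1{1+2t^{-1}-i\tau}.\]

\begin{propo}\label{asymp}
There are functions $r_k\in\mathcal R$ such that, for every $t>0$ and $(t_1,t_2,t_3)=(1,t,-1-t)$,
\[C_z(G^{kt_1},G^{kt_2},G^{kt_3})=r_k(t)+i\int_{\mathcal O\cap\partial\O}a(\nabla z)^3\,\frac{(\eta\cdot\xi)^4}{|\xi|^4|\xi'|}\,\mathcal K(t,\tau)\,dS+o(1)\qquad\text{as }k\to\infty.\]
\end{propo}

\begin{proof}
We treat the first term of the cyclic sum, using only that the $t_j$ are nonzero and have sum zero. Write
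\[D^2G^{kt_3}(\nabla z)=k\,e^{ikt_3\Phi}M,\qquad M=it_3\,a(\nabla z)\,\eta\otimes\eta+O(1/k).\]
The matrix $M$ is a linear combination of $t_3$, $1$ and $1/t_3$. Its entries are $0$-homogeneous functions of $\nabla z$, bounded in $C^\infty(\s^{d-1})$. In particular $M$ is bounded and preserves $S^1$.

Let $\chi$ be smooth, with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Split $X_j=DG^{kt_j}(\nabla z)$ as $X_j'+X_j''$, where
\[X_j'=\chi(k^{2/5}\rho)X_j=Y_je^{ikt_j\Phi},\qquad Y_j=\chi(k^{2/5}\rho)\Big(a(\nabla z)\eta+\frac{Da(\nabla z)}{ikt_j}\Big)\in S^1.\]
Since $|X_j|\le C\rho$, Lemma \ref{sard}(i) gives
\begin{equation}\label{bad}
\int_\O\big(|X_j''|^2+\rho|X_j''|\big)dx=O(k^{-6/5}).
\end{equation}
By Lemma \ref{wkb}, $P_zX_j'=Z^je^{ikt_j\Phi}-B_j+O_{L^2}(k^{-3/2})$, and $\|B_j\|_2=O(k^{-1/2})$.

We first show that the fields $X_j''$ are negligible. The pair $(X_1'',X_2'')$ contributes $O(k^{-1/5})$. In the contribution of $(X_1',X_2'')$, the field $B_1$ and the remainder give $O(k^{1-1/2-3/5})=o(1)$. By the symmetry of $P_z$, what is left equals
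\[k\int_\O P_z\big(MZ^1e^{-ikt_2\Phi}\big)\cdot X_2''\,dx.\]
We apply Lemma \ref{wkb} again, to $MZ^1\in S^1$. The first factor of the integrand is the sum of a field bounded by $C\rho$ and a field of $L^2$ norm $O(k^{-1/2})$. By \eqref{bad}, this term is also $o(1)$. The pair $(X_1'',X_2')$ is handled in the same way.

It remains to consider $(X_1',X_2')$, where the remainders contribute $O(k^{-1/2})$. In the term without $B_1,B_2$ the exponentials cancel, and we obtain $k\int_\O MZ^1\cdot Z^2\,dx$. Each $Z^j$ is a polynomial of degree at most $16$ in $1/t_j$, so this term belongs to $\mathcal R$.

The terms containing $B_1$ or $B_2$ have integrands bounded by $Cke^{-cky}$. We set $y=\sigma/k$ and apply dominated convergence. On $\partial\O$ we have $\eta\cdot Z^j\to a(\nabla z)(\eta\cdot\xi)^2/|\xi|^2$. Hence, with $n_j=|t_j|+it_j\tau$, the limit is
\[it_3\int_{\mathcal O\cap\partial\O}a(\nabla z)^3\frac{(\eta\cdot\xi)^4}{|\xi|^4}\int_0^\infty\Big((1-e^{-\sigma|\xi'|n_1})(1-e^{-\sigma|\xi'|n_2})-1\Big)d\sigma\,dS.\]
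Finally, $n_1=1+i\tau$, $n_2=t(1+i\tau)$ and $n_3=(1+t)(1-i\tau)$, so that
\[\sum_{\rm cyclic}t_3\Big(\frac1{n_1+n_2}-\frac1{n_1}-\frac1{n_2}\Big)=\mathcal K(t,\tau)-\frac{2i\tau}{1+\tau^2}.\]
The last summand is independent of $t$, and we include its contribution in $r_k$.
\end{proof}

At a boundary point where $\nu=\pm\theta$ we have $\eta=\pm e/\rho$. There $\tau$ is the cotangent of the angle between $D^2z\,e$ and $\theta$. We extend this quantity to all quadratic norms.

\begin{defi}
Let $x\in\partial\O$ satisfy $\nu(x)=\pm\theta$, with $d\nu_x$ invertible, and let $e\in\theta^\perp\setminus\{0\}$. We denote by $\tau(z_A,x;\theta,e)$ the cotangent of the angle between $D^2z_A(x)e$ and $\theta$, for the scalar product of the norm $|\cdot|_A$.
\end{defi}

The two vectors are not parallel, because the tangential part of the first one is $|\nabla z_A|\,d\nu_x(e)$. Thus $\tau$ is real analytic in $(A,e)$, and it is odd in $e$.

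Given two smooth domains $\O,\O'$, let $\Theta$ be the set of $\theta$ such that $\pm\theta$ are regular values of both $\nu$ and $\nu'$. It is open and dense in $\s^{d-1}$. Locally in $\Theta$, the boundary points with normal $\pm\theta$ are given by finitely many smooth functions of $\theta$.

\begin{teor}\label{match}
Assume that $J_\O-J_{\O'}$ is constant near $\mathcal E$ in $\mathcal H^\infty$. Let $z=w$ if $\beta\ne0$, and $z=u$ if $\beta=0$. Then the following holds for all $A$ in a neighbourhood of $I$.

Let $\theta\in\Theta$ and $e\in\theta^\perp\setminus\{0\}$, and let $x\in\partial\O$ be such that $\nu(x)=\theta$ and $d\nu_x$ is definite. Then
\begin{equation}\label{eqmatch}
\tau(z_A,x;\theta,e)=\tau(\tilde z_A,\tilde x;\theta,e)
\end{equation}
for some $\tilde z$ and some boundary point $\tilde x$ of its domain with normal $\pm\theta$. Here $\tilde z\in\{w',u,u'\}$ if $\beta\ne0$, and $\tilde z=u'$ if $\beta=0$.
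\end{teor}

\begin{proof}
For $A$ near $I$, the difference $J_\O-J_{\O'}$ is constant near $|\cdot|_A$. The change of variables $x\mapsto A^{-1/2}x$ replaces $e$ by $A^{-1/2}e$. It replaces $\theta$ and $D^2z_A\,e$ by positive multiples of their images under $A^{1/2}$. By \eqref{change}, we may therefore assume $A=I$. By continuity, we may also assume that $\theta$ avoids the sets $\Sigma$ of $u,w,u',w'$.

By Lemma \ref{taylor}, the coefficient of $s^3$ in $J_\O(H_s)$ is a cubic form in $G$, and this form is the same for $\O$ and $\O'$. Its polarization is
\[\frac13\Big(\frac\alpha\lambda C_u-\frac\beta TC_w\Big)(G_1,G_2,G_3)\]
plus finitely many further terms. Each of these is the product of a factor $m_u(G_j)$ or $m_w(G_j)$ and a bilinear form in the other two arguments, continuous in $C^1(\s^{d-1})$. For $G_j=G^{kt_j}$ these terms are $O(1/k)$.

We now apply Proposition \ref{asymp} to $u,w,u',w'$. The space $\mathcal R$ is closed under pointwise limits. Hence the combination of the four boundary integrals with coefficients
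\begin{equation}\label{coef}
\alpha/\lambda,\qquad-\beta/T,\qquad-\alpha/\lambda',\qquad\beta/T'
\end{equation}
belongs to $\mathcal R$. Let $a^3|_{\s^{d-1}}$ converge to the sum of the Dirac masses at $\pm\theta$. We obtain
\begin{equation}\label{sum}
\sum_{\tau\in\R}W_\tau\,\mathcal K(\cdot,\tau)\in\mathcal R,
\end{equation}
where only finitely many of the real numbers $W_\tau$ are nonzero. For each of the four functions, every boundary point with normal $\pm\theta$ contributes to $W_\tau$ at its own value of $\tau$. Its contribution is the relevant coefficient in \eqref{coef} times
\[\frac{\rho^6(\eta\cdot\xi)^4}{|\xi|^4|\xi'||\det d\nu|}=\frac{\rho^2\,(d\nu(e)\cdot e)^4}{|\xi|^4|\xi'||\det d\nu|}\ge0.\]

We claim that all the $W_\tau$ vanish. Put $p_\tau=(-1+i\tau)/2$. The poles of $\mathcal K(\cdot,\tau)$ are $p_\tau$ and $1/p_\tau$, whereas the elements of $\mathcal R$ have finite poles only at $0$ and $-1$. Moreover, $p_\tau=1/p_{\tau'}$ only when $\tau=-\tau'=\pm\sqrt3$. Taking the residue of \eqref{sum} at $p_\tau$, we get $W_\tau=0$ for $\tau\ne\pm\sqrt3$. At $p=p_{\sqrt3}$ we get $W_{\sqrt3}-p^2W_{-\sqrt3}=0$. Since $p^2$ is not real, the claim follows.

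The contribution of $(z,x)$ is nonzero, and no other contribution of $z$ has the opposite sign. So one of the other functions, with a nonzero coefficient in \eqref{coef}, contributes at the same value of $\tau$.
\end{proof}

\section{Nearly degenerate quadratic norms}\label{s_thin}

In this section we turn \eqref{eqmatch} into a statement about the boundaries, by letting $|\cdot|_A$ approach a seminorm of rank one.

\begin{defi}
Let $V\subset\s^{d-1}$ be nonempty, open and connected, and suppose that $V\cup(-V)$ consists of regular values of $\nu$. A \textbf{patch} of $\O$ over $V$ is a smooth map $x:V\to\partial\O$ with $\nu(x(\theta))=\theta$. It is \textbf{convex} if $R(\theta)=dx_\theta$ is negative definite on $\theta^\perp$, and \textbf{concave} if $R(\theta)$ is positive definite. For $\theta\in V$ and a unit vector $v$ with $v\cdot\theta>0$, we set
\[h_A(\theta)=|\nabla z_A(x(\theta))|_A,\qquad L(\theta,v)=\inf\{s>0:x(\theta)+sv\notin\O\}.\]
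The pair $(\theta,v)$ is \textbf{transversal} if $v$ is not tangent to $\partial\O$ at $x(\theta)+L(\theta,v)v$.
\end{defi}

For each $\theta$, almost every $v$ with $v\cdot\theta>0$ gives a transversal pair. This is Sard's theorem for the radial projection of $\partial\O$ from $x(\theta)$. The transversal pairs form an open set, on which $L$ is smooth. For a convex patch, $L(\theta,v)\to0$ as $v\cdot\theta\to0$, locally uniformly in $\theta$. For a concave patch, $L(\theta,\cdot)$ is bounded away from zero.

\begin{lema}\label{chords}
Let $x$ be a patch.
\begin{enumerate}
\item[(i)] There is no nonempty open set of transversal pairs on which $L$ is independent of $\theta$.
\item[(ii)] Let $d=2$ and let the patch be convex. Write $\theta=ie^{i\vartheta}$, let $r(\vartheta)>0$ be the radius of curvature, and put $\ell(\vartheta,\delta)=L(ie^{i\vartheta},e^{i(\vartheta+\delta)})$. Then, locally uniformly in $\vartheta$,
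\[\ell(\vartheta,\delta)=2r(\vartheta)\delta+\tfrac43\dot r(\vartheta)\delta^2+O(\delta^3)\qquad\text{as }\delta\to0^+.\]
\end{enumerate}
\end{lema}

\begin{proof}
If $L=L(v)$ on an open set, differentiation in $\theta$ shows that the normal at $x(\theta)+L(v)v$ is $\pm\theta$. Varying $v$, we find infinitely many points with normal $\pm\theta$. This is impossible for regular values, and (i) follows.

For (ii), in the frame given by the tangent and the normal, the boundary is the graph
\[x_2=\frac{x_1^2}{2r}-\frac{\dot r\,x_1^3}{6r^3}+O(x_1^4).\]
It suffices to intersect it with the line $x_2=x_1\tan\delta$.
\end{proof}

For a unit vector $v$ we put
\[A_\eps=v\otimes v+\eps^2(I-v\otimes v),\qquad\Lambda(v)=\lim_{\eps\to0}\lambda_{A_\eps}.\]
The limit exists by monotonicity, and $\pi^2/(\diam\O)^2\le\Lambda(v)\le\lambda$. If $v\cdot\theta>0$ and $X\in v^\perp$, we let $\theta_\eps(X)$ be the point near $\theta$ for which the orthogonal projection of $x(\theta_\eps(X))-x(\theta)$ on $v^\perp$ is $\eps X$.

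We shall use the Carleson estimate \cite{CFMS}. It states that a positive harmonic function above a Lipschitz graph, vanishing on the graph within a ball centred on it, is bounded in a smaller concentric ball by a constant times its value at a fixed interior reference point. The constant depends only on the dimension and the Lipschitz constant.

\begin{propo}\label{thin}
Let $(\theta,v)$ be transversal. Every sequence $\eps\to0$ has a subsequence along which
\[\frac{h_{A_\eps}(\theta_\eps(X))}{h_{A_\eps}(\theta)}\to\psi(X)\qquad\text{locally uniformly in }X\in v^\perp,\]
where $\psi>0$ and $\Delta\psi=\mu\psi$. If $z=u$, then
\[\mu=\frac{\pi^2}{L(\theta,v)^2}-\Lambda(v).\]
If $z=w$, then $\psi=1$, $\mu=0$, and $h_{A_\eps}(\theta)\to L(\theta,v)/2$.
\end{propo}

\begin{proof}
Let $L=L(\theta,v)$ and $Z_\eps(X,y)=z_{A_\eps}(x(\theta)+\eps X+yv)$. By transversality, $Z_\eps$ is defined and positive between two graphs over a ball of radius comparable to $1/\eps$, and it vanishes on these graphs. The graphs converge in $C^\infty_{\rm loc}$ to the planes $y=0$ and $y=L$. We have $|\nabla Z_\eps|=|\nabla z_{A_\eps}|_{A_\eps}$ at corresponding points.

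If $z=w$, then $-\Delta Z_\eps=1$. Comparing $w_{A_\eps}$ with a quadratic polynomial in $x\cdot v$, we get $Z_\eps\le(\diam\O)^2/8$. By the Schauder estimates, $Z_\eps$ converges in $C^2_{\rm loc}$, up to the boundary, to the unique bounded solution in the slab. This solution is $y(L-y)/2$, which proves the statement.

If $z=u$, then $-\Delta Z_\eps=\lambda_{A_\eps}Z_\eps$, and we normalize by $Z_\eps(0,L/2)=1$. The function $e^{\sqrt{\lambda_{A_\eps}}\,s}Z_\eps(X,y)$ is harmonic in $(X,y,s)$. Harnack's inequality and the Carleson estimate thus give locally uniform bounds for $Z_\eps$ up to the boundary. A subsequence converges as before to a positive solution $Z$ of $-\Delta Z=\Lambda(v)Z$ in the slab, with zero boundary values.

Expand $Z=\sum_{n\ge1}\psi_n(X)\sin(n\pi y/L)$. Since $|\sin nt|\le n\sin t$ on $[0,\pi]$, we have
\[\psi_1>0,\qquad|\psi_n|\le n\psi_1,\qquad\Delta\psi_n=\mu_n\psi_n,\qquad\mu_n=n^2\pi^2/L^2-\Lambda(v).\]
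Testing the equation for $\psi_1$ with the first eigenfunctions of large balls gives $\mu_1\ge0$. The mean of $\psi_n$ on the sphere of centre $X$ and radius $r$ is $\psi_n(X)I_n(r)$, where $I_n(r)$ is the mean of $e^{\sqrt{\mu_n}\,r\omega_1}$ over $\omega\in\s^{d-2}$. For $n\ge2$ it follows that
\[|\psi_n(X)|\le n\psi_1(X)\frac{I_1(r)}{I_n(r)}\to0\qquad\text{as }r\to\infty.\]
Hence $Z=\psi_1(X)\sin(\pi y/L)$, and $\psi=\psi_1/\psi_1(0)$ has the stated properties.
\end{proof}

\begin{teor}\label{homothety}
Let $x$ be a convex patch of $\O$ and $\tilde x$ a patch of $\tilde\O$, both over $V$. Assume that
\[\tau(z_A,x(\theta);\theta,e)=\tau(\tilde z_A,\tilde x(\theta);\theta,e)\qquad\text{for all }A,\ \theta\in V,\ e\in\theta^\perp\setminus\{0\}.\]
After shrinking $V$, the following holds.
\begin{enumerate}
\item[(i)] If $z=w$, then $\tilde z=\tilde w$, and $\tilde x=cx+x_0$ with constants $c>0$ and $x_0\in\R^d$. For every $A$, the ratio $\tilde h_A/h_A$ is constant on $V$.
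\item[(ii)] If $z=u$, $\tilde z=\tilde u$ and $\lambda_A=\tilde\lambda_A$ for all $A$, then $\tilde x=x+x_0$. For every $A$, the ratio $\tilde h_A/h_A$ is again constant on $V$.
\end{enumerate}
\end{teor}

\begin{proof}
We first observe that the functions $h_A$ cannot all be constant. Otherwise Proposition \ref{thin} would show that $L$ is independent of $\theta$, contrary to Lemma \ref{chords}(i). We shrink $V$ so that $dh_{A_0}\ne0$ on $V$ for some $A_0$. By analyticity, for each $\theta\in V$ we then have $dh_A(\theta)\ne0$ for a dense set of $A$.

For $\zeta\in\theta^\perp$, let $\zeta_A=\zeta-(A\zeta\cdot\theta)\theta/|\theta|_A^2$ and $N_A(\zeta)=|\zeta_A|_A$. Differentiating $\nabla z_A(x(\theta))=h_A(\theta)\,\theta/|\theta|_A$ in the direction $\zeta$, we find
\[D^2z_A\,R\zeta=\frac{h_A}{|\theta|_A}\big((\partial_\zeta\log h_A)\,\theta+\zeta_A\big).\]
Since $A\zeta_A\cdot\theta=0$, the assumption with $e=R\zeta$ becomes
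\begin{equation}\label{logh}
\frac{\partial_\zeta\log h_A}{N_A(\zeta)}=\frac{\partial_{M\zeta}\log\tilde h_A}{N_A(M\zeta)},\qquad M=\tilde R^{-1}R.
\end{equation}

We claim that $M$ is scalar. This is clear if $d=2$. If $d\ge3$, the positive definite form $N_A^2$ is an irreducible real polynomial on $\theta^\perp$. Squaring \eqref{logh} and clearing denominators, we see that it divides $N_A^2\circ M$ whenever $dh_A(\theta)\ne0$. As $A$ varies, $N_A^2$ runs through all positive definite forms on $\theta^\perp$. By density, $N^2\circ M$ is a multiple of $N^2$ for every positive semidefinite form $N^2$. Taking squares of linear forms, we conclude that every nonzero vector is an eigenvector of $M^T$. This proves the claim.

Thus $\tilde R=c(\theta)R$, where $c$ is smooth and has a constant sign $\varsigma\in\{1,-1\}$. By \eqref{logh}, there are constants $\gamma_A>0$ such that
\begin{equation}\label{power}
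\tilde h_A=\gamma_A\,h_A^{\varsigma}\qquad\text{on }V.
\end{equation}
If $d\ge3$, then $c$ is constant. Indeed, $d\tilde x=c\,dx$ gives $\partial_ic\,\partial_jx=\partial_jc\,\partial_ix$ in local coordinates, and the vectors $\partial_ix$ are independent.

Let $(\theta,v)$ be transversal for both patches. The projection of $\tilde x(\theta_\eps(X))-\tilde x(\theta)$ on $v^\perp$ is $\eps(c(\theta)X+o(1))$. Along a common subsequence, \eqref{power} and Proposition \ref{thin} give $\tilde\psi(cX)=\psi(X)^\varsigma$. We deduce that
\begin{equation}\label{mu}
\mu=c(\theta)^2\tilde\mu.
\end{equation}
This is immediate if $\varsigma=1$. If $\varsigma=-1$, the equations for $\psi$ and $1/\psi$ give
\[2|\nabla\log\psi|^2=\mu+c^2\tilde\mu,\qquad2\Delta\log\psi=\mu-c^2\tilde\mu.\]
A function on $v^\perp$ with bounded gradient and constant Laplacian is harmonic, by the divergence theorem on large balls. So \eqref{mu} holds in this case too.

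We now prove (i). Here $\mu=0$, and hence $\tilde\mu=0$. If $\tilde z=\tilde u$, this means $\tilde L^2=\pi^2/\tilde\Lambda(v)$ on a nonempty open set, contrary to Lemma \ref{chords}(i). Therefore $\tilde z=\tilde w$. Letting $\eps\to0$ in \eqref{power}, we obtain
\begin{equation}\label{LL}
\tilde L(\theta,v)=\gamma(v)\,L(\theta,v)^\varsigma
\end{equation}
for the pairs that are transversal for both patches, with $\gamma(v)>0$ independent of $\theta$. By Fubini's theorem, for almost every $v$ this holds for almost every $\theta\in V$ with $\theta\cdot v>0$.

Choose such a $v$ with $v^\perp\cap V\neq\emptyset$, and let $\theta$ approach a point of $v^\perp\cap V$. Then $L\to0$ while $\tilde L\le\diam\tilde\O$, so $\varsigma=1$. If $d=2$, Lemma \ref{chords}(ii) gives
\[\frac{\tilde\ell(\vartheta-\delta,\delta)}{\ell(\vartheta-\delta,\delta)}=c(\vartheta)-\frac13\dot c(\vartheta)\,\delta+O(\delta^2),\qquad c=\frac{\tilde r}r.\]
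All these chords have the direction $e^{i\vartheta}$. Thus \eqref{LL} gives $\dot c=0$ almost everywhere, and $c$ is constant. Together with \eqref{power}, this proves (i).

In case (ii) we have $\tilde\Lambda=\Lambda$, and \eqref{mu} reads
\begin{equation}\label{Leig}
\frac{\pi^2}{L^2}-\frac{c^2\pi^2}{\tilde L^2}=(1-c^2)\Lambda(v).
\end{equation}
Fix $\theta$ and let $v\cdot\theta\to0$. The right-hand side is bounded and $L\to0$, so $\tilde L\to0$. Hence $\tilde x$ is not concave, which means $\varsigma=1$. If $d=2$, Lemma \ref{chords}(ii) gives
\[\frac1{\ell(\vartheta,\delta)^2}-\frac{c^2}{\tilde\ell(\vartheta,\delta)^2}=\frac{\dot c}{3cr^2\delta}+O(1),\]
and so $c$ is constant. In every dimension we now have $\tilde x=cx+x_0$. Consequently $\tilde L=cL$ when $v\cdot\theta$ is small. Since $\Lambda(v)>0$, \eqref{Leig} gives $c=1$.
\end{proof}

\section{On the determination of the domain}\label{s_main}

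An eigenfunction may be multiplied by a constant, but a torsion function may not. Before applying Lemma \ref{cauchy} to the torsion, we therefore need one more lemma.

\begin{lema}\label{cap}
Let $\O,\tilde\O$ be smooth domains that coincide in a neighbourhood $\mathcal U$ of a point $x_0\in\partial\O$ at which $d\nu$ is negative definite. Suppose that for every $A$ there is a constant $\gamma_A$ with $\nabla\tilde w_A=\gamma_A\nabla w_A$ on $\mathcal U\cap\partial\O$. Then $\gamma_A=1$ for some $A$.
\end{lema}

\begin{proof}
We may assume that $x_0=0$ and $\nu(0)=e_d$. Locally $\O$ is the epigraph of a strictly convex function $\varphi\ge0$. For small $b>0$, the cap $D=\{\varphi(x')<x_d<b\}$ has closure contained in $\mathcal U\cap\{|x|<1\}$.

Suppose that $\gamma_A\ne1$ for every $A$. Then $f_A=(\tilde w_A-\gamma_Aw_A)/(\gamma_A-1)$ depends continuously on $A$ in $C^2(\overline D)$, and
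\[\dive(A\nabla f_A)=1\quad\text{in }D,\qquad f_A=|\nabla f_A|=0\quad\text{on }\partial D\setminus\{x_d=b\}.\]
For $k\ge1$, consider the entire function
\[g_k(s)=\int_De^{-k(x_d+isx_1)}\,dx.\]
For real $s>0$ and $A=\operatorname{diag}(s^{-2},1,\dots,1)$, the integrand is annihilated by $\dive(A\nabla\,\cdot\,)$. Green's formula with $f_A$ leaves only an integral over the flat part of $\partial D$. Hence, for every $r>0$,
\[|g_k(s)|\le C_r\,k\,e^{-bk}\qquad\text{for }s\in[r,2r].\]
In the upper half-plane we have $|e^{iks}g_k(s)|\le|D|$. The harmonic measure $\omega>0$ of $[r,2r]$ at the point $ir$ does not depend on $r$. The two-constants theorem gives
\[|g_k(ir)|\le C_r'\,k^{\omega}e^{(r-\omega b)k}.\]
On the other hand,
\[g_k(ir)=\int_De^{-k(x_d-rx_1)}\,dx\ge e^{-1-r}\,\big|D\cap\{|x|<1/k\}\big|,\]
and the last measure is comparable to $k^{-d}$. For $r<\omega b$ and large $k$ this is a contradiction.
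\end{proof}

\begin{teor}\label{main}
Let $\O,\O'\subset\R^d$, $d\ge2$, be bounded connected open sets of class $C^\infty$, and let $(\alpha,\beta)\ne(0,0)$. The ratio
\[\frac{\lambda_H^\alpha(\O)\,T_H^\beta(\O)}{\lambda_H^\alpha(\O')\,T_H^\beta(\O')}\]
is constant for $H$ in a neighbourhood of the Euclidean norm in $\mathcal H^\infty$ if and only if $\O'=c\,\O+x_0$ for some $c\in\R\setminus\{0\}$ and $x_0\in\R^d$.
\end{teor}

\begin{proof}
One implication is \eqref{scaling}. For the other, assume that $J_\O-J_{\O'}$ is constant near $\mathcal E$, and let $z$ be as in Theorem \ref{match}. If $\beta=0$, we dilate $\O'$ so that the constant is zero. In that case $\lambda_A=\lambda_A'$ for $A$ near $I$, and by analyticity for all $A$.

Take $\theta_0\in\Theta$ and a point at which $x\cdot\theta_0$ is minimal on $\overline\O$. There $\nu=\theta_0$, and $d\nu$ is negative semidefinite and invertible. So this point lies on a convex patch $x$ over a small neighbourhood $V\subset\Theta$ of $\theta_0$.

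Over $V$ there are finitely many choices of $\tilde z$ and of a smooth branch $\tilde x(\theta)$ in Theorem \ref{match}. Each choice defines a closed set of triples $(A,\theta,e)$ satisfying \eqref{eqmatch}. These sets cover all triples with $A$ near $I$, so one of them has nonempty interior. We fix the corresponding choice. Since $\tau$ is analytic in $(A,e)$ and odd in $e$, we may shrink $V$ so that \eqref{eqmatch} holds for all $A$, all $\theta\in V$ and all $e\in\theta^\perp\setminus\{0\}$.

Let $\tilde\O$ be the domain of $\tilde z$. If the normal at $\tilde x(\theta)$ is $-\theta$, we replace $\tilde\O$ by $-\tilde\O$ and $\tilde x$ by $-\tilde x$. This changes neither the Hessian nor $\tau$. Now $\tilde x$ is a patch, and Theorem \ref{homothety} applies. For $\beta\ne0$, it excludes the choices $u$ and $u'$. Thus $\tilde\O=\pm\O'$ in every case, and $\tilde x=cx+x_0$ with $c>0$. If $\beta=0$, then $c=1$.

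Replace $\tilde\O$ by $(\tilde\O-x_0)/c$. The domains $\O$ and $\tilde\O$ now coincide near a point of the convex patch. On the common piece of boundary, for every $A$, the gradient $\nabla\tilde z_A$ equals $\gamma_A\nabla z_A$ with a constant $\gamma_A>0$.

If $\beta=0$, we apply Lemma \ref{cauchy} to $\gamma_Iu$ and $\tilde u$, which have the same eigenvalue. If $\beta\ne0$, Lemma \ref{cap} provides a matrix $A$ with $\gamma_A=1$, and we apply Lemma \ref{cauchy} to $w_A$ and $\tilde w_A$. In both cases $\tilde\O=\O$, which proves the theorem.
\end{proof}

Combining Theorem \ref{main} with \eqref{scaling}, we obtain the answer to our question.

\begin{cor}\label{maincor}
Let $\O,\O'$ be smooth domains and let $q\in\R$. If $q\ne2/(d+2)$, the following conditions are equivalent:
\begin{enumerate}
\item[(i)] $F_{q,\O}(H)=F_{q,\O'}(H)$ for all $H$ near $\mathcal E$ in $\mathcal H^\infty$;
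\item[(ii)] $\lambda_H(\O)=\lambda_H(\O')$ for all $H$ near $\mathcal E$ in $\mathcal H^\infty$;
\item[(iii)] $T_H(\O)=T_H(\O')$ for all $H$ near $\mathcal E$ in $\mathcal H^\infty$;
\item[(iv)] $\O'$ is a translate of $\O$ or of $-\O$.
\end{enumerate}
If $q=2/(d+2)$, then {\rm(i)} holds if and only if $\O'=c\,\O+x_0$ with $c\ne0$.
\end{cor}

All these quantities are homogeneous in $H$. It is therefore enough to know them under the normalization $\max_{\s^{d-1}}H=1$ used in \cite{BH}. Two of the assumptions cannot be removed.

\begin{example}
Connectedness is necessary. For a union of two domains with disjoint closures, $\lambda_H$ is the smaller of the two eigenvalues and $T_H$ is the sum of the two torsions. Translating one component slightly changes neither quantity, for any $H$.
\end{example}

\begin{example}
No finite list of norms $H_1,\dots,H_n$ is sufficient. Remove from the unit ball $n+1$ small disjoint closed balls with fixed centres, and let their radii vary in pairwise disjoint open intervals. The resulting smooth domains are pairwise non-homothetic. The vector $(J_\O(H_1),\dots,J_\O(H_n))$ depends continuously on the $n+1$ radii. By invariance of domain, this dependence is not injective.
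\end{example}

\section{Final remarks and questions}\label{s_open}

We close with some problems that are not settled by the arguments above.

\begin{itemize}
\item Are the quadratic norms enough? For the eigenvalue, this asks whether the Euclidean fundamental frequencies of all linear images of $\O$ determine $\O$. Theorem \ref{homothety} and Lemma \ref{cap} involve only quadratic norms, but the oscillating perturbations of Section \ref{s_third} leave this class.

\item Does Theorem \ref{main} hold for Lipschitz domains, or for all convex domains? Our proof uses a piece of boundary with nonzero Gauss curvature, so polytopes would require a different argument.

\item The proof gives no stability estimate. It uses analytic continuation both in $A$ and in $x$, and it would be interesting to know what modulus of continuity holds under a priori bounds on the boundaries.

\item The same question can be asked for the energies $\int_\O H^p(\nabla u)\,dx$ with $p\ne2$. The linearized operator is then degenerate or singular at the critical points, and both Lemma \ref{taylor} and the analytic dependence on $A$ would need substitutes.
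\end{itemize}

\end{document}
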